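# How Many Visits Does Conditional Risk Minimization Need? A Sharp Threshold for MACRO on Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The MACRO algorithm of Zimin and Lampert is guaranteed to learn at time $n$ if its active subroutine has received far more than $\log n$ updates. We determine how far this condition can be improved for their example of discrete Markov chains, where updates are visits to the current state. If the transition kernel may change $b\ge1$ times, the threshold is $\log b+\log\log n$ visits. Below it every learner fails, even with two hypotheses. Above it the unmodified MACRO succeeds, on any countable state space and without stationarity or mixing. Hence $\log n$ is optimal in general, but can be replaced by $\log\log n$ for time-homogeneous chains, and a single change of the kernel makes $\log\log n$ necessary.

## 1 Introduction

In conditional risk minimization (CRM), a learner watches a stochastic process and must name a hypothesis that does well on its very next step. For a Markov chain, the relevant data are the earlier departures from the current state. These need not be a fair sample, because the chain may be at a state precisely when that state's record is misleading.

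Consider a vehicle that circles through a number of stations and is held up at each with an unknown probability. It remembers nothing, yet its position at noon depends on the sum of all its delays. If the routing rules change at noon, those delays determine where it goes next. Elapsed time thus acts as a memory.

MACRO [15] protects against such selection by a union bound over the subroutines that could be active. There can be polynomially many, so its guarantee asks for $m\gg\log n$ updates. We ask how much selection a Markov chain can really exert, and make three contributions.

First, we construct chains with $b\ge1$ kernel changes on which every learner has excess risk of order $\sqrt{(\log b+\log\log n)/m}$ after $m$ visits. Second, we prove a martingale deviation inequality at the current state that pays $(b+1)\operatorname{polylog}n$ in place of the union bound. Third, we deduce that MACRO attains the lower bound.

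**Related work.** Discrepancy-based guarantees for CRM were developed in [9, 14, 15]. Minimax prediction of Markov chains under logarithmic loss is studied in [4, 6, 7], with risks that depend on the number of states. Bounds in terms of observed visit counts are usually obtained by a union bound over contexts, as in the recent work [1].

The bias of adaptively chosen sample means can be bounded by the mutual information between the choice and the data [12, 13]. Here that is the entropy of the current state, which can be of order $\log n$ or larger. The iterated logarithm in [13] concerns the sample size and comes from optional stopping. Ours concerns the horizon and is present when the sample size is deterministic. We know of no earlier bound at the current state of a general countable chain with doubly logarithmic cost, nor of a matching example.

Our upper bound borrows from communication complexity the idea of combining an entropy budget with Hellinger distance [2, 3].

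## 2 Conditional Risk Minimization for Markov Chains

Let $z_0,z_1,\dots$ be a Markov chain on a countable set $\mathcal Z$, with arbitrary initial law and $z_t\sim P_t(z_{t-1},\cdot)$. The chain has a *change* at time $t\ge2$ if $P_t\ne P_{t-1}$. Fix a hypothesis class $\mathcal H$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$.

**Assumption 1.** The risk $r(h\mid x)=\sum_yP_t(x,y)\ell(h,y)$ does not depend on $t$.

The dynamics may therefore change, but the prediction task at each state stays the same. The assumption is automatic for time-homogeneous chains. A learner outputs $h_n$ after seeing $z_{0:n}$, and its excess conditional risk is
$$\mathcal E_n=r(h_n\mid z_n)-\inf_{h\in\mathcal H}r(h\mid z_n).$$

**Definition 1** ([14, 15]). An algorithm is an *$\varepsilon$-learner* for a class of processes if $\mathbb P[\mathcal E_n>\varepsilon]\to0$ for each of them. It is a *limit learner* if this holds for every $\varepsilon>0$.

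We measure the capacity of $\mathcal H$ by
$$\mathfrak D_m=\sup\ \mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^m\big(\ell(h,y_i)-\mathbb E[\ell(h,y_i)\mid y_{1:i-1}]\big)\Big|,$$
where the outer supremum is over all $\mathcal Z$-valued processes. For finite classes, $\mathfrak D_m\le\sqrt{2m\log(2|\mathcal H|)}$. If the loss class has finite sequential fat-shattering dimension at every scale, as assumed in [15], then $\mathfrak D_m/m\to0$ [11].

Logarithms are natural, $L=1+\log(n+2)$, and $c,C$ denote positive absolute constants that may vary from line to line.

### 2.1 MACRO and visits

Under Assumption 1, the indicator $M_{i,j}=\mathbb I[z_{i-1}\ne z_{j-1}]$ proposed in [15] is a valid discrepancy bound. With this bound and any threshold below one, MACRO keeps one subroutine per state. It passes $z_t$ to the subroutine of $z_{t-1}$ and predicts with the subroutine of $z_n$. Write
$$V_n(x)=\sum_{t=1}^n\mathbb I[z_{t-1}=x],\qquad V_n=V_n(z_n).$$
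Then $V_n$ is the number of updates of the active subroutine. Outside the exceptional set $E_{k,m}^c$ of [15], one has $V_n\ge m$.

## 3 The Number of Visits Needed

This section states the results. All proofs are in the supplementary material.

### 3.1 Lower bounds

For the lower bounds, each state carries a label in $\{0,1\}$, the class $\mathcal H$ consists of the two constant predictions, and $\ell$ is the $0/1$-loss. Learners may be randomized and may store all the data.

**Theorem 1.** *Let $n$ exceed an absolute constant, and let $1\le b\le n$ and $1\le m\le e^{\sqrt{\log n}}$ be integers. For every learner there is a chain satisfying Assumption 1, with at most $b$ changes and with $V_n=m$ almost surely, such that*
$$\mathbb P\left[\mathcal E_n\ge c\min\Big\{1,\sqrt{\frac{\log b+\log\log n}{m}}\Big\}\right]\ge\frac15 .$$

Taking $b=n$ shows that the $\log n$ in the general condition of [15] cannot be improved. The case $b=1$ uses the mechanism from the introduction. The chain writes the outcomes at many states into the digits of the elapsed time, and the single change reads them back.

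In Theorem 1 the chain depends on $n$. The doubly logarithmic obstruction also holds in the sense of Definition 1.

**Theorem 2.** *Let $a\ge1$, and let $b_n\ge0$ be nondecreasing and unbounded. There is a class of chains satisfying Assumption 1 that has no $\varepsilon$-learner for $\varepsilon=1/(5\sqrt a)$, although each chain in it has at most $b_n$ changes up to every time $n$ and satisfies $\mathbb P[V_n\ge a\log\log n]\to1$.*

### 3.2 Matching guarantees

The next result shows that no chain can select substantially better than these examples.

**Theorem 3.** *Suppose that the chain has at most $b\ge0$ changes up to time $n$. Let $g_t=g_t(z_{0:t})$ satisfy $|g_t|\le1$ and $\mathbb E[g_t\mid z_{0:t-1}]=0$, and put $S_n(x)=\sum_{t=1}^n\mathbb I[z_{t-1}=x]\,g_t$. Then, for all $\lambda>0$,*
$$\mathbb P\big[S_n(z_n)>\lambda\sqrt{V_n}\big]\le C(b+1)L^4e^{-c\lambda^2}.$$

The intuition is that a return to $x$ erases everything the chain knew about earlier departures from $x$, except what is stored in the elapsed time. Time holds only $O(\log n)$ bits.

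Theorem 3 applies to both kinds of subroutines considered in [15].

**Theorem 4.** *Suppose that Assumption 1 holds and that there are at most $b\ge0$ changes up to time $n$. Each of the following holds with probability at least $1-\delta$, where the bounds are read as infinite if $V_n=0$.*

*(i) **Empirical risk minimization.** MACRO with ERM subroutines satisfies*
$$\mathcal E_n\le\frac{4\mathfrak D_{V_n}}{V_n}+C\sqrt{\frac{\log((b+1)L/\delta)}{V_n}}.$$

*(ii) **Online learning.** Let $\mathcal H$ be convex and $\ell$ convex in $h$. Let each subroutine be a deterministic online algorithm that outputs the average of the hypotheses it held just before its updates. If $W_n$ is the regret of the active subroutine, then*
$$\mathcal E_n\le\frac{W_n}{V_n}+C\sqrt{\frac{\log((b+1)L/\delta)}{V_n}}.$$

**Conditions for learnability.** Suppose that $\mathfrak D_m/m\to0$ and that there are at most $b_n$ changes up to time $n$. Then MACRO with ERM is a limit learner whenever
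$$\frac{V_n}{\log(b_n+1)+\log\log n}\to\infty\quad\text{in probability}.$$
It needs no knowledge of the changes.

For two hypotheses and fixed confidence, Theorems 1 and 4 match up to constants. In particular, let $1\le b_n\le n$. The worst-case probability of $\{\mathcal E_n>\varepsilon,\ V_n\ge m_n\}$ can be made to vanish for every $\varepsilon>0$ if and only if $m_n/\log(b_n\log n)\to\infty$.

A chain of higher order is a first-order chain on tuples. The same guarantees therefore hold when $M$ tests equality of histories of that length, with no dependence on the order.

## 4 Conclusion

For Markov chains with $b\ge1$ changes, conditional risk minimization needs on the order of $\log b+\log\log n$ visits to the current state, and MACRO attains the optimal rate. For exactly homogeneous chains we have improved the sufficient condition from $\log n$ to $\log\log n$. Our lower bound uses one change, and we leave open whether $V_n\to\infty$ alone suffices when there is none.

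## Supplementary material

### A. Lower bounds

Consider $N$ coins with head probabilities $\frac12\pm\gamma$, where the signs are independent and uniform. Toss each coin $m$ times. Call a coin *inconclusive* if its number of heads $Y$ satisfies $|2Y-m|\le1/(4\gamma)$.

**Lemma 1.** *If $0<\gamma\le1/4$ and $8m\gamma^2\le\log N$, then some coin is inconclusive with probability at least $1-e^{-c\sqrt N}$. Given all tosses, each sign of an inconclusive coin has probability at least $1/4$.*

*Proof.* The geometric mean of the two possible laws of $Y$ is $(1-4\gamma^2)^{m/2}\ge e^{-3m\gamma^2}$ times the fair binomial law. Since $1/(4\gamma)\ge1$, the central binomial estimate shows that a fair coin is inconclusive with probability at least $c\min\{1,1/(\gamma\sqrt m)\}\ge ce^{-m\gamma^2}$. By the AM–GM inequality, each coin is therefore inconclusive with probability at least $ce^{-4m\gamma^2}\ge c/\sqrt N$, independently of the others.

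The likelihood ratio of the two signs is $\big(\frac{1+2\gamma}{1-2\gamma}\big)^{2Y-m}$. For an inconclusive coin it lies in $[1/3,3]$, because $\log\frac{1+2\gamma}{1-2\gamma}\le4\gamma\log3$. ∎

**Proof of Theorem 1.** A *block* has coin states $c_1,\dots,c_K$ and a *dial*, which is a deterministic path $d_{D-1}\to\dots\to d_0\to c_1$ with $D=(m+1)^K$. At $c_j$ the chain tosses coin $j$.

- On tails it passes through one intermediate state.
- On heads it passes through a path of $1+(m+1)^{j-1}$ states, the first of which has label 1.

It then reaches $c_{j+1}$, or $d_{D-1}$ if $j=K$. All other states have label 0.

Start at $c_1$ at time 0, and let $Y_j$ be the number of heads of coin $j$ in the first $m$ laps. These laps end at time $T+U$, where
$$T=m(2K+D),\qquad U=\sum_{j=1}^KY_j(m+1)^{j-1}\le D-1.$$
At time $T-1$ the chain is therefore at $d_U$. The digits of $U$ in base $m+1$ are $Y_1,\dots,Y_K$.

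Take $q=\min\{b,\lfloor\sqrt n\rfloor\}$ disjoint blocks with
$$K=\Big\lfloor\frac{\log n}{2\log(m+1)}\Big\rfloor-3,$$
and start in the first. For large $n$ we have $K\ge\sqrt{\log n}/3$ and $T\le(m+1)^{K+3}\le\sqrt n$.

From step $iT$ on, alter the rows of the dial of block $i$ as follows. If some digit of $u$ is an inconclusive count, then $d_u$ leads to the first such coin in exactly $n-iT+1$ steps, through fresh states of label 0. Otherwise $d_u$ moves to the first coin of block $i+1$, or, if $i=q$, leads in the same way to the first coin of block $q$.

This uses $q\le b$ changes. Assumption 1 holds because every successor of a dial state has label 0. At time $n$ the chain is at a coin that has been tossed exactly $m$ times. It is the first inconclusive one of the $N=qK$ coins, if there is any.

For large $n$, $N\ge(b\log n)^{1/3}$. Choose $\gamma^2=\min\{1/16,\log N/(8m)\}$. The path is a function of the tosses, so by Lemma 1 every learner predicts the less likely label with probability at least $\frac14(1-e^{-c\sqrt N})\ge\frac15$. This costs $2\gamma$. The bound holds on average over the signs, hence for some choice of them. ∎

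**Proof of Theorem 2.** The chain runs through stages on disjoint sets of states. Between stages it rests in an idle state of label 0.

Stage $k$ uses one block with a large $K\ge k$, with $m=\lceil8a\log K\rceil$, $\gamma=1/(9\sqrt a)$ and $D=(m+1)^K$. Lemma 1 applies with $N=K$. Lengthen the dial to $K^2D$ states and add an entrance path of $K^2D$ states of label 0 leading to $c_1$. Let $F$ contain all states of the stage except the coins and the states of label 1. Put $\Lambda=Km|F|$.

The chain first idles for at least $m$ steps and until $b_t\ge4k$. Then the kernel changes four times.

1. For $\Lambda^2$ steps, $F$ is arranged in a deterministic cycle, which is entered from the idle state with probability $1/\Lambda$ per step.
2. For one step, the idle state and all states of $F$ jump to the entrance path, at distance $1+DU'$ from $c_1$, with $U'$ uniform on $\{0,\dots,K^2-1\}$.
3. For $m(2K+K^2D)$ steps the chain follows the block, and the idle state is absorbing again. At the end the chain is at $d_{U+DU'}$.
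4. Each $d_u$ now moves to the first inconclusive coin encoded by $u\bmod D$, or to $c_1$ if there is none. Both successors of every coin move to the idle state.

No state's law of the next label changes, so Assumption 1 holds. For large $K$ the stage ends before time $e^{K^2}$. Hence $a\log\log t\le m/4$ throughout the stage.

We check that $\mathbb P[V_t<m/4]\to0$ as $k\to\infty$, uniformly over the times $t$ of the four phases.

- The idle state has at least $m$ earlier visits.
- In phase 1, $V_t<m$ requires that the cycle was entered within the last $m|F|$ steps. This has probability at most $1/K$.
- By the end of phase 1, every state of $F$ has been left $m$ times, with probability tending to one.
- Given the tosses, phase 3 spends at most $2mK$ steps outside $F$. By the random shift $DU'$, a fixed time is one of these with probability at most $2m/K$.
- The selected coin has $m$ earlier visits. If it is inconclusive, each of its successors has at least $m/2-1/(8\gamma)\ge m/4$.

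During the rest that follows, $V_t$ starts at $m$ or more and grows by one per step. Thus $\mathbb P[V_t\ge a\log\log t]\to1$ for every choice of signs.

Let the class consist of all choices of signs, and let $n_k$ be the deterministic time at which the selected coin of stage $k$ is reached. Under uniform signs, every learner has $\mathbb P[\mathcal E_{n_k}\ge2\gamma]\ge1/5$. By the reverse Fatou lemma, some fixed choice of signs has $\limsup_k\mathbb P[\mathcal E_{n_k}\ge2\gamma]\ge1/5$. Finally, $2\gamma>1/(5\sqrt a)$. ∎

### B. Technical lemmas

Write $\mathrm H$ for entropy, $\mathrm I$ for mutual information, and $\rho^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. Recall that $\rho$ is a metric that does not increase under Markov kernels. Its square is jointly convex and is at most $\min\{2,\mathrm{KL}(p\|q)\}$. For $0\le\pi\le1$, the triangle inequality in $\ell^2$ gives
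$$\mathbb E_q\pi\le2\mathbb E_p\pi+2\rho^2(p,q).\tag{1}$$
A nonnegative integer variable with mean at most $v$ has entropy at most $1+\log(v+1)$.

To *tilt* a transition by a mean-zero function $f$ is to multiply its law by $1+f$. If $0<\theta\le1$ and at most $m$ numbers $g_i\in[-1,1]$ have sum at least $\theta m$, then
$$\prod_i(1+\theta g_i/2)\ge e^{\theta^2m/4},\tag{2}$$
because $\log(1+v)\ge v-v^2$ for $|v|\le1/2$.

The next lemma is known [8, 5]. We include a short proof with a worse constant.

**Lemma 2.** *Let $p,q$ be equivalent laws of a discrete sequence $\xi_{0:n}$ that agree on $\xi_0$. Let $\delta_k$ be the squared Hellinger distance between their conditional laws of $\xi_{k+1}$ given $\xi_{0:k}$. Then $\rho^2(p,q)\le10\,\mathbb E_p\sum_k\delta_k$.*

*Proof.* Let $Y_k$ be the square root of the likelihood ratio of $\xi_{0:k}$. Under $p$, $Y_k^2$ is a martingale and $\mathbb E[Y_{k+1}\mid\xi_{0:k}]=Y_k(1-\delta_k/2)$. Let $\sigma$ be the first $k$ with $Y_k\ge2$, or $n$ if there is none. Then
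$$\mathbb E(Y_\sigma-1)^2=2-2\mathbb EY_\sigma=\mathbb E\sum_{k<\sigma}Y_k\delta_k\le2\,\mathbb E\sum_k\delta_k.$$
On $\{\sigma<n\}$ we have $\mathbb E[(Y_n-1)^2\mid\xi_{0:\sigma}]\le Y_\sigma^2+1\le5(Y_\sigma-1)^2$. Since $\rho^2(p,q)=\mathbb E(Y_n-1)^2$, the claim follows. ∎

**Stopped chains.** A *stopped chain* is a homogeneous chain $X_0,X_1,\dots$ with a fixed start and a kernel $Q$ that, from every state, is almost surely absorbed in an extra state $\partial$. Let $\tau$ be the last time before absorption, and call $O=(\tau,X_\tau)$ the *output*.

Let $p_x$ be the probability of visiting $x$, and $e_x$ the probability of never returning to $x$ when started there. The expected number of visits is $G_x=p_x/e_x$. A subscript $x$ on $\mathbb P$, $\mathbb E$ or $\mathrm I$ refers to the chain started at $x$. The *influence* of $x$ is
$$\iota_x=\mathbb E_x\big\|\operatorname{Law}(X_1\mid O)-Q(x,\cdot)\big\|_1^2.$$
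For every discrete function $Z$ of the path, the chain rule gives
$$\sum_{t\ge0}\mathrm I(X_{t+1};Z\mid X_{0:t})\le\mathrm H(Z).\tag{3}$$

**Lemma 3.** *Tilt each of the first $m$ departures from $x$ by a function that may depend on the past and is bounded in absolute value by $\eta\le1/2$. A step to $\partial$ counts as a departure. Then the law of $O$ changes by at most $2m\eta^2G_x\iota_x$ in squared Hellinger distance.*

*Proof.* For the chain started at $x$, tilting the first step by $f$ multiplies the law of $O$ by $1+\mathbb E_x[f(X_1)\mid O]$. The squared distance is at most $\mathbb E_x\big(\mathbb E_x[f(X_1)\mid O]^2\big)\le\eta^2\iota_x$.

Let $\mu_j$ be the law of $O$ when only the first $j$ departures are tilted. The processes defining $\mu_{j-1}$ and $\mu_j$ agree until the $j$-th visit to $x$. A tilted departure escapes with probability at least $e_x/2$, so that visit occurs with probability at most $p_x(1-e_x/2)^{j-1}$. Given the past at that visit, the two output laws are a common time shift of a pair as in the first paragraph. By convexity,
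$$\rho^2(\mu_{j-1},\mu_j)\le p_x(1-e_x/2)^{j-1}\eta^2\iota_x.$$
Now use $\rho^2(\mu_0,\mu_m)\le m\sum_j\rho^2(\mu_{j-1},\mu_j)$. ∎

**Lemma 4.** *If $\mathbb E\tau\le n$ and $A\subseteq\mathcal Z$ has at most $n$ elements, then $\sum_{x\in A}G_x\iota_x\le8L$.*

*Proof.* Let $Z=(t^*,X_{t^*})$ record the last visit to $A$, with $t^*=-1$ and a dummy state if there is none. Then $\mathrm H(Z)\le L+\log n\le2L$.

Start the chain at $x\in A$. Given a value of $Z$ with $t^*\ge1$, the Markov property makes $X_1$ and $O$ independent. Jensen's inequality, conditioning on $(Z,O)$, and Pinsker's inequality therefore give
$$\iota_x\le2\,\mathrm I_x(X_1;Z)+4\,\mathbb P_x[t^*=0].$$
On $\{X_t\in A\}$, the variable $Z$ is a time shift of the corresponding variable for the future path. Hence (3) yields $\sum_{x\in A}G_x\mathrm I_x(X_1;Z)\le2L$. Also $\sum_{x\in A}G_x\mathbb P_x[t^*=0]\le1$, since there is at most one last visit. The total is at most $4L+4\le8L$. ∎

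For a kernel $P$ and $1\le s\le n$, define the *geometrically stopped* kernel by
$$\bar P(x,y)=\tfrac{s}{s+1}P(x,y),\qquad\bar P(x,\partial)=\tfrac1{s+1}.$$
Then $\mathbb E\tau=s$, and
$$\mathbb P[\tau=t]\ge\frac1{6s}\qquad(1\le t\le s).\tag{4}$$

The next lemma allows selection among all states, with no small set given in advance.

**Lemma 5.** *For a geometrically stopped chain, let $g_t\in[-1,1]$ be martingale differences that vanish on the step to $\partial$. Let $V(x)$ count the steps from $x$ into $\mathcal Z$, and let $S(x)$ be the sum of $g_t$ over them. Let $\pi_x(O)\ge0$ satisfy $\sum_x\pi_x\le1$. For integers $m\ge1$ and all $\lambda\ge2$,*
$$\mathbb E\sum_x\pi_x(O)\,\mathbb I\big[S(x)\ge\lambda\sqrt m,\ m/2<V(x)\le m\big]\le CL^2e^{-c\lambda^2}.$$

*Proof.* We may assume $\theta=\lambda/\sqrt m\le1$, since otherwise the event is empty. Thus $m\ge4$.

Condition on $X_\tau=w$, and put $u(x)=\mathbb P_x[X_\tau=w]$. The conditioned process is a stopped chain on $\{u>0\}$ with kernel
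$$Q(x,y)=\bar P(x,y)\frac{u(y)}{u(x)},\qquad Q(x,\partial)=\bar P(x,\partial)\frac{\mathbb I[x=w]}{u(x)}.$$
From now on all quantities refer to $Q$, and we average over $w$ at the end of each case.

Put $i_x=\mathrm I_x(X_1;\tau)$, and let $H_w$ be the entropy of $\tau$ under $Q$. Pinsker's inequality and (3) give
$$\iota_x\le2i_x,\qquad\sum_xG_xi_x\le H_w.\tag{5}$$
On average over $w$, $H_w$ is at most $L$ and $\sum_xp_x$ is at most $n+1$. Let
$$\Delta_x=\|Q(x,\cdot)-\bar P(x,\cdot)\|_1,\qquad B=\{x:\Delta_x>\theta/2\}.$$

*States outside $B$.* Let $\tilde g_t=(g_t-\mathbb E[g_t\mid X_{0:t-1}])/2\in[-1,1]$. At a departure from $x\notin B$, the subtracted mean has absolute value at most $\theta/2$. On the event in the lemma, the sum of $\tilde g_t$ over the first $m$ departures from $x$ is therefore at least $\theta m/4$.

Tilt these departures by $\theta\tilde g_t/8$. By (2), the likelihood ratio on the event is at least $e^{\lambda^2/64}$. By (1), Lemma 3 and (5), the states outside $B$ contribute at most
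$$e^{-\lambda^2/64}\sum_{x\notin B}\big(2\mathbb E\pi_x+\lambda^2G_xi_x\big)\le e^{-\lambda^2/64}(2+\lambda^2H_w).$$
The average over $w$ is at most $CLe^{-c\lambda^2}$.

*States in $B$.* Fix $x\in B$, start the chain there, and let $E$ be the event of a return. We may assume $e_x<1$, since otherwise $V(x)\le1$.

Every path from $x$ to $x$ has the same weight under $Q$ and $\bar P$. Hence the measure $y\mapsto\mathbb P_x[X_1=y,\,E]$, which has mass $1-e_x$, lies below both $Q(x,\cdot)$ and $\bar P(x,\cdot)$. Consequently
$$e_x\ge\Delta_x/2>\theta/4.\tag{6}$$

Such a path also has the same weight under the entrywise geometric mean $\sqrt{Q\bar P}$. This matrix is substochastic, and its row sum at $y\in B$ is at most
$$\sqrt{1-\Delta_y^2/4}\le e^{-\theta^2/32}\le e^{-1/(8m)}.$$
Put $J=\lceil8mL\rceil$, and let $E'\subseteq E$ be the event that the first return uses at most $J$ departures from $B$. Multiplying the rows in $B$ by $e^{1/(8m)}$ leaves the matrix substochastic, so first-return paths still have total weight at most one. It follows that
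$$\mathbb P_x[E\setminus E']\le e^{-J/(8m)}\le e^{-L}.$$

Let $\nu_x$ be the law of $\tau$ from $x$, and $\phi_x$ the law of the return time given $E$. Then $\tau$ has law $\phi_x*\nu_x$ given $E$. Put $\alpha_x=\rho^2(\phi_x*\nu_x,\nu_x)$. Splitting $E$ into $E'$ and $E\setminus E'$, convexity and $\rho^2\le\min\{2,\mathrm{KL}\}$ give
$$(1-e_x)\alpha_x\le\mathrm I_x(\mathbb I[E'];\tau)+2e^{-L}.$$

Let $\sigma$ be the time of the $(J+1)$-st visit to $B$, counting time 0, or the absorption time if that is earlier. The event $E'$ is determined by $X_{0:\sigma}$. By the chain rule,
$$\mathrm I_x(\mathbb I[E'];\tau)\le\mathbb E_x\sum_{t<\sigma}i_{X_t}.$$
Along the whole path, begin one such stretch at the first visit to each $x\in B$. Each stretch contains at most $J$ visits to $B$, so each time lies in at most $J$ stretches. By the strong Markov property and (5),
$$\sum_{x\in B}p_x(1-e_x)\alpha_x\le JH_w+2e^{-L}\sum_xp_x.\tag{7}$$
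The right side has average at most $JL+2$.

Let $j=\lfloor m/2\rfloor$. The event in the lemma requires at least $j+1$ visits to $x$, which has probability $p_x(1-e_x)^j$. Let $\psi_x$ be the law of the hitting time of $x$, given that $x$ is visited. Then $\tau$ has law $\psi_x*\nu_x$ given at least one visit, and law $\psi_x*\phi_x^{*j}*\nu_x$ given at least $j+1$ visits. Convolution does not increase $\rho$, so by the triangle inequality these laws are within distance $j\sqrt{\alpha_x}$.

By (1) and (6), the states in $B$ contribute at most
$$\sum_{x\in B}p_x(1-e_x)^j\big(2\mathbb E[\pi_x\mid x\text{ visited}]+2j^2\alpha_x\big)\le e^{-\theta(j-1)/4}\Big(2+2j^2\sum_{x\in B}p_x(1-e_x)\alpha_x\Big).$$
By (7), the average over $w$ is at most $Cm^3L^2e^{-\lambda\sqrt m/8}$. Since $\lambda\sqrt m\ge(\lambda^2+\sqrt m)/2$, this is at most $CL^2e^{-\lambda^2/16}$. ∎

### C. Upper bounds

**Proof of Theorem 3.** We may assume $\lambda\ge6$. Put $\kappa=\lambda/3$.

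*Random windows.* Call $n$ a cut, and also $t-1$ for every change at a time $t\le n$. Choose checkpoints $t_0=0,t_1,\dots,t_n=n$ independently of the chain, as follows. If $t_k<n$, let $s_k$ be the distance to the next later cut and draw $t_{k+1}-t_k$ uniformly from $\{1,\dots,s_k\}$. Otherwise put $t_{k+1}=n$.

If $t_k<n$, the steps $t_k+1,\dots,t_{k+1}$ form *window* $k$. The expected number $w_s$ of windows needed to cover a distance $s$ satisfies $w_s=1+\frac1s\sum_{i<s}w_i$ with $w_0=0$. So $w_s=1+\frac12+\dots+\frac1s\le L$, and there are at most $(b+1)L$ windows in expectation.

Given the past at $t_k$, the window is a run of a homogeneous chain for an independent uniform time. We compare it with the geometrically stopped chain that has the same kernel, parameter $s_k$ and start $z_{t_k}$. There we set $g_t=0$ on the step to $\partial$ and after $s_k$ steps. By (4), any nonnegative average over the length of the window is at most six times the corresponding geometric average.

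*Old and new departures.* Let $A_k=\{z_t:t<t_k\}$. A departure from $x$ in window $k$ is *old* if $x\in A_k$ and *new* otherwise.

Suppose $S_n(z_n)>\lambda\sqrt{V_n}$. Then, for one of the two types, the sum $S$ and the number $V$ of departures of that type from $z_n$ satisfy $S>\frac\lambda2\sqrt V$. Hence, for one of at most $2L$ powers of two $m$,
$$S\ge\kappa\sqrt m,\qquad m/2<V\le m.\tag{8}$$
Fix $m$. We may assume $\theta=\kappa/\sqrt m\le1$.

*New departures.* All new departures from a state lie in a single window. Given everything up to $t_{k+1}$, the probability that $z_n=x$ is a function $\pi_x$ of $(t_{k+1},z_{t_{k+1}})$, and $\sum_x\pi_x=1$. Apply Lemma 5 to each window, conditionally on its past, with $\pi_x=0$ for lengths outside $\{1,\dots,s_k\}$. Summing over windows, (8) holds for the new departures with probability at most $C(b+1)L^3e^{-c\kappa^2}$.

*Old departures.* Let $\mathbb P^x$ be the law obtained by tilting the first $m$ old departures from $x$ by $\theta g_t/2$. By (2), the probability that (8) holds for the old departures is at most
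$$e^{-\kappa^2/4}\sum_x\mathbb P^x[z_n=x].\tag{9}$$

Fix $x$ and put $\xi_k=(t_k,z_{t_k},\mathbb I[x\in A_k])$. Under $\mathbb P$, the law of $\xi_{k+1}$ given the whole past depends only on $\xi_k$. Under $\mathbb P^x$ it is the same, unless $x\in A_k$ and $t_k<n$.

In that case the third coordinate stays equal to one, and the tilt leaves the law of the window's length unchanged. The squared Hellinger distance between the two laws of $\xi_{k+1}$ is thus an average over that length. By (4) and Lemma 3, it is at most $3\kappa^2G_x^{(k)}\iota_x^{(k)}$, where the superscript refers to the stopped chain of window $k$. This bound depends only on $\xi_k$, so by convexity it also holds when we condition only on $\xi_{0:k}$.

Let $\rho_x$ be the Hellinger distance between the laws of $\xi_{0:n}$ under $\mathbb P$ and $\mathbb P^x$. Lemma 2 bounds each $\rho_x^2$ by an expectation under the same law $\mathbb P$. We can therefore sum over $x$ and apply Lemma 4:
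$$\sum_x\rho_x^2\le30\kappa^2\,\mathbb E\sum_{k:\,t_k<n}\ \sum_{x\in A_k}G_x^{(k)}\iota_x^{(k)}\le240\kappa^2(b+1)L^2.$$
Since $\xi_n$ determines $z_n$, (1) shows that (9) is at most $e^{-\kappa^2/4}\big(2+480\kappa^2(b+1)L^2\big)$.

Adding the two types and summing over $m$ proves the theorem. ∎

**Proof of Theorem 4.** (i) We reduce the supremum over $\mathcal H$ to a single martingale by the standard value-function construction; compare [10]. Regard $\ell_y=\ell(\cdot,y)$ as a bounded function on $\mathcal H$ with the supremum norm, and write $\ell_p=\sum_yp(y)\ell_y$ for a law $p$ on $\mathcal Z$. Define
$$\Phi_0(v)=\|v\|,\qquad\Phi_{j+1}(v)=\sup_p\sum_yp(y)\,\Phi_j(v+\ell_y-\ell_p).$$
By induction, $\Phi_j$ is 1-Lipschitz and $\Phi_j(v)\ge\|v\|$. Backward induction also gives $\Phi_m(0)=\mathfrak D_m$.

Fix a power of two $m\le2n$. Let $v_i(x)$ be the sum of $\ell_{z_t}-r(\cdot\mid x)$ over the first $i$ departures from $x$. If step $t$ is the $i$-th departure from $x$ and $i\le m$, put
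$$g_t=\Phi_{m-i}(v_i(x))-\mathbb E[\Phi_{m-i}(v_i(x))\mid z_{0:t-1}],$$
and otherwise put $g_t=0$. Then $|g_t|\le1$. By Assumption 1, the subtracted term is at most $\Phi_{m-i+1}(v_{i-1}(x))$. Telescoping gives, whenever $V_n\le m$,
$$\|v_{V_n}(z_n)\|\le\mathfrak D_m+S_n(z_n).$$

Apply Theorem 3 to each of the $O(L)$ values of $m$, with $\lambda^2=C\log((b+1)L/\delta)$. With probability at least $1-\delta$, all of them satisfy $S_n(z_n)\le\lambda\sqrt{V_n}$. Use the one with $m/2<V_n\le m$. The sequence $\mathfrak D_m$ is nondecreasing and subadditive, so $\mathfrak D_m\le2\mathfrak D_{V_n}$. The claim follows from the usual ERM inequality $\mathcal E_n\le2\|v_{V_n}(z_n)\|/V_n$.

(ii) For each $x$, fix $h_x^*$ whose risk at $x$ is within $1/n$ of the infimum. At a step $t$ from $x$, let $h$ be the hypothesis currently held by the subroutine of $x$, and put
$$2g_t=r(h\mid x)-r(h_x^*\mid x)-\ell(h,z_t)+\ell(h_x^*,z_t).$$
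These are martingale differences with $|g_t|\le1$. Convexity and the definition of regret give
$$\mathcal E_n\le\frac{W_n+2S_n(z_n)}{V_n}+\frac1n.$$
Theorem 3 and $1/n\le1/\sqrt{V_n}$ complete the proof. ∎
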